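# Linear time differentially private release of signed synthetic graphs with almost optimal error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Upadhyay and Zou release an $n$-vertex, $m$-edge weighted graph in linear time under edge-level $(\varepsilon,\delta)$-differential privacy, with error $\widetilde O(m/\varepsilon)$ on cuts and $\widetilde O(d_{\max}/\varepsilon)$ on the spectrum. We give an $O(m+n)$ time and space algorithm that preserves the Laplacian up to a factor $1\pm o(1)$ and an additive error $n^{o(1)}/\varepsilon$. Its additive error on cuts is $n^{1+o(1)}/\varepsilon$, which is optimal up to $n^{o(1)}$ regardless of running time. With no multiplicative error, it improves both earlier bounds by a polynomial factor whenever the average degree is $n^{\Omega(1)}$. The output has $O(m+n)$ edges and a positive semidefinite Laplacian, but some of its edge weights may be negative.

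## 1. Introduction

Suppose a messaging service counts how often each pair of accounts communicates, and wants outside analysts to study the traffic between groups of accounts. The counts form a weighted graph, and the analysts' questions are cuts or, more generally, Laplacian quadratic forms. One synthetic graph, released under differential privacy [DMNS06], can answer all of them. The input has far fewer than $n^2$ edges, and the service can afford little more than reading it.

Known algorithms force a choice between speed and accuracy.

1. The high-pass filter of Liu, Upadhyay and Zou [LUZ24b] uses $O(m)$ time and space. Its error is $O(m\log(n/\delta)/\varepsilon)$ on cuts and $O(d_{\max}\log(n/\delta)/\varepsilon)$ in spectral norm, and their exchange walk has similar bounds. On unweighted inputs, these bounds are no better than those of the empty graph.
2. In polynomial time, purely additive cut error $\widetilde O(\sqrt{mn}/\varepsilon)$ is achievable [EKKL20, LUZ24a]. With a multiplicative factor $1\pm\gamma$, a sequence of works [ACD+25, FLP+26, EKK+26, LM26] reached additive error $O(n\log n/(\varepsilon\gamma))$. These algorithms solve semidefinite programs over dense $n\times n$ matrices.

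This leaves the following question.

> Can a private algorithm that runs in linear time be nearly as accurate as one with unlimited time?

We show that it can, if negative weights and a small multiplicative error are allowed. The main ingredient is proved in Appendix B.

**Lemma 1 (Informal version of Lemma 4).** *In time $O(n)+m\,n^{o(1)}$, one can privately split an unweighted graph into expanders and a remainder of degeneracy $n^{o(1)}$, and release a sparse signed $(1\pm o(1))$-spectral approximation of every expander.*

It has three applications, each running in $O(m+n)$ time.

1. **Spectral approximation** with additive error $n^{o(1)}/\varepsilon$, whatever the degrees are.
2. **Cut approximation** with almost optimal additive error.
3. **Purely additive bounds** polynomially below $m$ and $d_{\max}$.

### 1.1. Problem definition

The input $G$ has vertex set $[n]$, weights $w_e\ge0$, and $m$ edges of positive weight. Its maximum unweighted degree is $d_{\max}$. Neither $m$ nor $d_{\max}$ is public. Two graphs are *neighboring* if they differ on one pair, by at most 1. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if
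$$\Pr[\mathcal A(G)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal A(G')\in\mathcal O]+\delta$$
for all neighboring $G,G'$ and all events $\mathcal O$. Throughout, $n\ge3$, $0<\varepsilon\le1$ and $0<\delta,\gamma<1/2$.

**Utility metric on spectral approximation.** A *signed graph* has real weights. Its Laplacian is $\sum_e w_eL_e$, where $x^\top L_{uv}x=(x_u-x_v)^2$. We write $\pm X\preceq Y$ if $|x^\top Xx|\le x^\top Yx$ for all $x$. We seek $\pm(L_G-L_{\widehat G})\preceq\gamma L_G+\Lambda\,\mathrm{Id}$ with $\Lambda$ small.

**Utility metric on cut approximation.** The value of a cut is $\Phi_G(S)=\mathbf 1_S^\top L_G\mathbf 1_S$. The weight between disjoint sets is
$$\Phi_G(S,S')=\tfrac12\big(\Phi_G(S)+\Phi_G(S')-\Phi_G(S\cup S')\big).\tag{1}$$

**Model of computation.** Real arithmetic and Bernoulli, Laplace and Gaussian samples have unit cost. Diagonalizing a symmetric $r\times r$ matrix costs $r^{O(1)}$. We diagonalize only matrices that have already been released privately.

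### 1.2. Overview of our results

In this subsection $\delta\ge n^{-O(1)}$. All guarantees other than privacy hold with probability $1-\delta$.

**Private spectral and cut approximation in linear time.**

**Theorem 2 (Informal version of Theorem 5 and Corollary 6(a)).** *For every $\gamma\ge n^{-o(1)}$, there is an $(\varepsilon,\delta)$-DP algorithm that uses $O(m+n)$ time and space and outputs a signed graph $\widehat G$ with $O(m+n)$ edges such that*
$$\pm(L_G-L_{\widehat G})\preceq\gamma L_G+\frac{n^{o(1)}}{\varepsilon}\mathrm{Id}.$$
*In particular, $|\Phi_G(S)-\Phi_{\widehat G}(S)|\le\gamma\Phi_G(S)+n^{o(1)}|S|/\varepsilon$ for every $S$.*

**Purely additive error.** The multiplicative error is in fact charged only to weights capped at $O(\log(n/\delta)/\varepsilon)$. This allows a direct comparison with [LUZ24b].

**Theorem 3 (Informal version of Corollary 6(b)).** *For every $\alpha>0$ there is $\kappa>0$ such that, with the same resources:*

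- *the spectral error is $\widetilde O(d_{\max}n^{-\kappa}/\varepsilon)$ whenever $d_{\max}\ge n^\alpha$;*
- *the error on all $(S,S')$-cuts is $\widetilde O(mn^{-\kappa}/\varepsilon)$ whenever $m\ge n^{1+\alpha}$.*

*Table 1. Additive errors for constant $\varepsilon,\gamma$. The rows for [FLP+26] concern unweighted inputs.*

| Method | Spectral error | Cut error | Purely additive? | Non-negative? | Run-time |
|---|---|---|---|---|---|
| [LUZ24a] | $\widetilde O(d_{\max})$ | $\widetilde O(\sqrt{mn})$ | Yes | Yes | $\widetilde O(n^7)$ |
| [FLP+26] | $\widetilde O((nd_{\max})^{1/4})$ | – | Yes | Yes | polynomial |
| [ACD+25] | – | $n^{5/4+o(1)}$ | No | Yes | polynomial |
| [FLP+26] | – | $n^{13/12+o(1)}$ | No | Yes | polynomial |
| [EKK+26, LM26] | – | $\widetilde O(n)$ | No | Yes | polynomial |
| [LUZ24b] | $\widetilde O(d_{\max})$ | $\widetilde O(m)$ | Yes | Yes | $O(m)$ |
| **Theorem 2** | $n^{o(1)}$ | $n^{1+o(1)}$ | No | No | $O(m+n)$ |
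| **Theorem 3** | $\widetilde O(d_{\max}n^{-\kappa})$ | $\widetilde O(mn^{-\kappa})$ | Yes | No | $O(m+n)$ |

To our knowledge, neither guarantee was known in almost linear time for any form of output.

**Remark (On negative weights).** Negative weights are a real relaxation, which the basic Gaussian mechanism also makes. Our Laplacian is positive semidefinite, so every $\Phi_{\widehat G}(S)$ is non-negative. The negative weights in Theorem 2 can be removed in polynomial time without access to $G$ (Appendix D). Theorem 7 gives two weaker guarantees with non-negative weights in linear time.

## 2. Technical Overview

Consider an unweighted graph with large degrees and volume $V$. Let $h_j(u,v)$ be the probability that a $j$-step random walk from $u$ ends at $v$, divided by the degree of $v$. We start from the dichotomy of Arora, Barak and Steurer [ABS10]: either few eigenvalues are large, or some small sets retain many edges. The task is to exploit both cases privately and without looking at all pairs.

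**(1) Walks that spread.** If $h_{2t}(u,u)\le n^{o(1)}/V$ for all $u$ and a small $t$, the large eigenvalues span a low-dimensional incoherent subspace. Noisy power iteration [HR13, HP14] then gives a private low-rank approximation. This is where negative weights enter. Fan et al. [FLP+26] also locate the top eigenspace through matrix powers, and lower sensitivity in stages, by releasing dense matrices.

**(2) Walks that do not spread.** We double $t$ repeatedly and delete the vertices whose return probability does not drop enough. If there are too many of them, the balls $\{u:h_{2t}(u,s)+h_{2t+1}(u,s)\text{ is large}\}$ around random seeds $s$ give much smaller clusters that retain many edges. We recurse on these clusters.

**(3) The private graph as a search index.** Noisy power iteration gives each vertex a short private vector, and inner products of these vectors estimate $h$. We *define* the balls by these inner products, so they cost no further privacy. Testing every vertex against every seed would be too slow. However, a vertex can pass the test only if a walk in the *true* graph reaches it from the seed with noticeable probability. A truncated walk [ST04] therefore lists a superset of the ball, which we then filter. This computation reads the sensitive graph without noise, but with high probability its result is a function of the released vectors alone. This is the main new step.

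**(4) Multiplicative error and linear time.** We use the low-rank approximation to cut the graph into expanders, where its error becomes multiplicative. Expander decompositions were used for private cut release in [ACD+25] and recursively in [FLP+26]. Low-degree vertices are removed by noisy peeling, as in [DLL23, LM26]. Finally, the filter of [LUZ24b] handles heavy edges, and subsampling the light edges both amplifies privacy [KLN+11] and cancels the $n^{o(1)}$ overhead in time.

## 3. Private spectral and cut approximation

Fix an integer $\ell\ge7$. Logarithms are natural unless marked. Put
$$I=\lceil\ell\log(3\ell)\rceil,\qquad T=2^I=\ell^{O(\ell)},\qquad K=n^{1/\ell},\qquad \Gamma=K\Big(\frac{\log n}{\gamma}\Big)^{T}\log\frac n\delta .$$
With $c_0$ a sufficiently large absolute constant, put
$$\lambda=c_0\log\tfrac n\delta,\quad \phi=(200\log_2n)^{-2},\quad \eta=\tfrac{\gamma\phi}{400},\quad \mu=2K\eta^{-2T},\quad \xi=\tfrac1{100K^3\mu},$$
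$$k=\lceil\lambda/\xi^2\rceil,\quad R=\lceil K^{12}\lambda\rceil,\quad Q=\lceil10^4R(\ell T^2+\mu)\rceil,\quad \nu=2Q\lambda,\quad \tau=(kQ)^{10}.$$
Here $k$ is the sketch dimension, $R$ the number of rounds, $Q$ a bound on the number of queries that see one edge, and $\tau$ a degree large enough to absorb all noise. These parameters and their reciprocals are at most $\Gamma^{O(1)}$, with an absolute exponent.

For a positive vector $d$, write $d(S)=\sum_{u\in S}d_u$ and $\|x\|_d^2=\sum_ud_ux_u^2$. The symbol $D$ denotes both a vector and its diagonal matrix.

### 3.1. Almost linear time algorithm using random walks

The input here is an unweighted graph $H$. The algorithm maintains a *current graph*, initially $H$. For its subgraph induced on $S$, let $A_S$, $L_S$, $\deg_S$ and $e(S)$ be the adjacency matrix, Laplacian, degree vector and number of edges. We use three queries, each with fresh independent noise.

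- $\mathsf{Deg}(S)$ returns $\deg_S$ with $\mathrm{Lap}(2Q)$ noise added to each entry.
- $\mathsf{Mult}(S,X,b)$, for $X$ with $r$ columns, clips the entries of $X$ to $[-b,b]$, multiplies by $A_S$, and adds $\mathrm{Lap}(2rbQ)$ noise to each entry.
- $\mathsf{Core}(S,\theta)$ adds $\mathrm{Lap}(2Q)$ noise once to each threshold $\theta_u$. It repeatedly removes from $S$ a vertex whose degree in $S$ is below its noisy threshold, and returns only the final set.

The graph $\mathsf{Int}(\tilde d)$ below is a non-negative graph with at most $2n$ edges, built from a vector $\tilde d$ in Lemma 9.

**Algorithm 1: $\mathsf{Release}(H)$.**

1. Set $C=[n]$. Repeat $R$ times, or until $C$ is empty:
   - Set $C\leftarrow\mathsf{Core}(C,100K^{12}\tau\mathbf 1)$ and run $\mathsf{Extract}(C)$.
   - Delete from the current graph all edges inside the sets accepted in this round.
2. Let $\tilde d$ be the positive part of $\mathsf{Deg}([n])$. Output $\widehat H=\mathsf{Int}(\tilde d)+\sum_{S\text{ accepted}}\widehat H_S$.

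**Algorithm 2: $\mathsf{Extract}(C)$.**

Set $D=\mathsf{Deg}(C)+2\tau\mathbf 1$ and $V=D(C)$. If $V<12\tau|C|$, return. Otherwise set $U=C$ and
$$z_i=V^{(1-1/\ell)^i},\qquad q_i=z_i/V,\qquad t_i=2^i-1 .$$
For $i=0,1,\dots,I$, do the following, with $D$ restricted to $U$.

1. *Sketch.* Let $\bar q_j=q_r$ for the largest $r\le i$ with $t_r\le j$. Let $X_0=D^{-1/2}Z$, where $Z$ is a fresh $|U|\times k$ standard Gaussian matrix. For $j<T$ set
$$X_{j+1}=D^{-1}\mathsf{Mult}\big(U,X_j,2\lambda\sqrt{\bar q_j}\big).$$
Define $\hat h_j=\frac1kX_{\lceil j/2\rceil}X_{\lfloor j/2\rfloor}^\top$.
2. *Low rank.* If $z_i\le K$, let the columns of $D^{1/2}\Psi$ be orthonormal eigenvectors of $\Sigma=D^{1/2}\hat h_{2t_i}D^{1/2}$ spanning the eigenvalues above $\eta^{2T}$. Let $Y=\mathsf{Mult}(U,\Psi,\sqrt{\mu/V})$, and let $\widehat A$ be the symmetric part of $Y\Psi^\top D$. Run $\mathsf{Split}(U)$ and return.
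3. *Prune.* Let $U^{\rm slow}=\{u\in U:\hat h_{2t_{i+1}}(u,u)>\frac34q_{i+1}\}$. If $D(U^{\rm slow})\le V/(8I)$, remove $U^{\rm slow}$ from $U$ and go to the next $i$.
4. *Refine.* Otherwise, define
$$B_s=\{u\in U:(\hat h_{2t_i}+\hat h_{2t_i+1})(u,s)\ge q_{i+1}/10\}.$$
Make each $s\in U$ a seed independently with probability $\min\{1,q_{i+1}D_s/100\}$, and compute $B_s$ for each seed. Let $C_s$ consist of the vertices in $B_s$ that lie in no other seed's ball. Run $\mathsf{Extract}$ on every non-empty $C_s$ and return.

**Algorithm 3: $\mathsf{Split}(S)$.**

1. Set $S\leftarrow\mathsf{Core}(S,D/20)$, and return if $S$ is empty. Set $d=\mathsf{Deg}(S)+\nu\mathbf 1$ and $\widehat L=\operatorname{diag}(d)-\widehat A_S$, where $\widehat A_S$ is the principal submatrix on $S$.
2. Let $x\neq0$ minimize $x^\top\widehat Lx/\|x\|_d^2$ subject to $d^\top x=0$. If the minimum is below $\phi$, consider the threshold cuts $(S_1,S_2)$ of $x$, labeled so that $d(S_1)\le d(S_2)$. Choose one minimizing $\mathbf 1_{S_1}^\top\widehat L\mathbf 1_{S_1}/d(S_1)$, run $\mathsf{Split}$ on both sides, and return.
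3. Otherwise *accept* $S$. With $J=\mathrm{Id}-\mathbf 1d^\top/d(S)$, put
$$\omega=dd^\top/d(S)+J^\top\widehat A_SJ .$$
Order $S$ by increasing $d_u$. For each $u\in S$, draw $\tau$ independent vertices $v$ from the distribution $d/d(S)$. Whenever $v$ comes after $u$, add to $\widehat H_S$ an edge $uv$ of weight $\omega_{uv}d(S)/(\tau d_v)$.

Calls to $\mathsf{Extract}$ at recursion depth at least $4\ell$, and to $\mathsf{Split}$ at depth at least $80\mu$, return immediately. If noise makes a step undefined, the algorithm outputs the empty graph. Low-rank matrices are kept in factored form, and all lists are kept in a canonical order.

Algorithm 1 has two versions. The *reference version* computes $B_s$ by testing every $u\in U$. The *fast version* tests only the candidates listed by Lemma 12.

**Lemma 4.** *There is an absolute constant $c_1\ge1$ such that the following holds when $\Gamma\le n$. The reference version is $(1,0)$-DP on unweighted graphs. For every $H$ with $m_H$ edges, with probability at least $1-\delta/8$:*

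1. *the two versions, run with the same randomness, give the same output;*
2. *the fast version uses $O(n+\Gamma^{c_1}m_H)$ time and space;*
3. *$L_{\widehat H}\succeq0$ and $\pm(L_H-L_{\widehat H})\preceq4\gamma L_H+\Gamma^{c_1}\mathrm{Id}$.*

### 3.2. $O(m+n)$ time algorithm using filtering and subsampling

Put $w_0=9\lambda/\varepsilon$ and $M=w_0\Gamma^{c_1}$. Let $G\wedge w_0$ be the graph with weights $\min\{w_e,w_0\}$.

**Algorithm 4: releasing a weighted graph.**

1. Let $F$ be the set of edges of $G$ with $w_e+\mathrm{Lap}(3/\varepsilon)>2w_0/3$.
2. Give each $e\in F$ the weight $\max\{0,w_e+\mathrm{Lap}(3/\varepsilon)\}$, using fresh noise. Call this graph $\widehat G_F$.
3. If $\lambda\Gamma^{c_1}>n$, output $\widehat G_F$ and stop.
4. Put each edge $e\notin F$ into an unweighted graph $H$ independently with probability $\min\{w_e,w_0\}/M$. Output $\widehat G=\widehat G_F+M\cdot\mathsf{Release}(H)$, using the fast version.

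**Theorem 5.** *There is an absolute constant $c_2\ge1$ such that the following holds. Algorithm 4 is $(\varepsilon,\delta)$-DP. With probability at least $1-\delta$, it uses $O(m+n)$ time and space and outputs a signed graph with $O(m+n)$ edges such that $L_{\widehat G}\succeq0$ and*
$$\pm(L_G-L_{\widehat G})\preceq7\gamma\,L_{G\wedge w_0}+\frac{\Gamma^{c_2}}{\varepsilon}\mathrm{Id}.$$

**Corollary 6.** *Suitable parameters in Theorem 5 give the following.*

*(a) For $\gamma\ge n^{-o(1)}$, we have $\pm(L_G-L_{\widehat G})\preceq\gamma L_G+n^{o(1)}\varepsilon^{-1}\log^{O(1)}(n/\delta)\,\mathrm{Id}$. If $\gamma\ge e^{-\sqrt{\log n}}$, the $o(1)$ is $O(\log\log\log n/\log\log n)$.*

*(b) For each fixed $0<\alpha\le1/2$ there is $\kappa=\alpha^{O(1/\alpha)}\le\alpha/2$ such that*
$$\|L_G-L_{\widehat G}\|_2=\widetilde O\Big(\frac{d_{\max}n^{-\kappa}+n^{\alpha/2}}\varepsilon\Big),\qquad \max_{S,S'}|\Phi_G(S,S')-\Phi_{\widehat G}(S,S')|=\widetilde O\Big(\frac{mn^{-\kappa}+n^{1+\alpha/2}}\varepsilon\Big).$$

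**Theorem 7 (Non-negative outputs).** *With the privacy, resources and success probability of Theorem 5, one can output a non-negative graph $G^+$ with either of the following guarantees.*

*(a) $L_G\preceq O(1)L_{G^+}+\Lambda\,\mathrm{Id}$ and $L_{G^+}\preceq O(\log^2n)L_G+\Lambda\,\mathrm{Id}$, where $\Lambda=n^{o(1)}\varepsilon^{-1}\log^{O(1)}(n/\delta)$.*

*(b) $\|L_G-L_{G^+}\|_2=\widetilde O(\sqrt{a_Gd_{\max}}/\varepsilon)$ for $m\ge1$, where $a_G\le d_{\max}$ is the degeneracy of the edge set of $G$.*

## 4. Conclusion and Limitations

With signed weights and a $1\pm o(1)$ factor, linear time suffices for almost optimal private release of cuts and spectra. The result is asymptotic. The $o(1)$ decays slowly and the constants are very large, so we make no claim of practicality and report no experiments.

For polylogarithmic degrees, the bounds of [LUZ24b] are smaller than ours. Their optimal guarantee for arbitrary linear queries is not addressed here. Their question of reaching purely additive error $\widetilde O(\sqrt{mn})$ in linear time remains open, with Theorem 3 a polynomial step towards it. We also do not obtain Theorem 2 with non-negative weights in linear time.

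## Appendix A. Technical background

### A.1. Differential privacy

We use post-processing, adaptive composition and the Laplace mechanism: adding $\mathrm{Lap}(\Delta/\varepsilon)$ noise to each entry of a query of $\ell_1$-sensitivity $\Delta$ is $(\varepsilon,0)$-DP [DMNS06].

**Lemma 8.** *Each of $\mathsf{Deg}$, $\mathsf{Mult}$ and $\mathsf{Core}$ is $(1/Q,0)$-DP.*

*Proof.* The first two have sensitivities $2$ and $2rb$.

For $\mathsf{Core}$, let $\theta$ be the noisy thresholds. Call a set *feasible* if each of its vertices $u$ has at least $\theta_u$ neighbors in it. Unions of feasible sets are feasible, and the output is the largest feasible set.

Let $H'=H+uv$ and fix an output $S$. In each direction we give a shift of $\theta$, depending only on $S$ and of $\ell_1$-norm at most 2, that preserves the output. Such a shift changes the noise density by a factor of at most $e^{1/Q}$, which proves the lemma.

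Suppose $(H,\theta)$ gives $S$.

- If $S$ contains both or neither of $u,v$, raise $\theta_u$ and $\theta_v$ by 1. Then $S$ is feasible in $H'$, and every set feasible in $H'$ was feasible for $(H,\theta)$.
- If $S$ contains $v$ but not $u$ (the opposite case is symmetric), raise only $\theta_u$ by 1. Then $S$ is feasible in $H'$. If $S'$ is feasible in $H'$, then $S\cup S'$ was feasible for $(H,\theta)$, because $S$ already satisfies $v$. Hence $S'\subseteq S$.

Suppose $(H',\theta)$ gives $S$.

- If $S$ does not contain both $u$ and $v$, no shift is needed.
- Otherwise lower $\theta_u$ and $\theta_v$ by 1. Then $S$ is feasible in $H$. If $S'$ is feasible in $H$, then $S\cup S'$ was feasible for $(H',\theta)$, because $S$ satisfies $u$ and $v$. Hence $S'\subseteq S$. ∎

### A.2. Tail bounds

Each of the following standard bounds fails with probability at most $2ne^{-\Omega(\lambda)}$.

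- **(T1)** For independent $\mathrm{Lap}(\sigma)$ or $N(0,\sigma^2)$ variables $Z_j$, we have $|\sum_j y_jZ_j|\le\lambda\sigma\|y\|_2$.
- **(T2)** Let $Z,Z'$ be centered jointly Gaussian variables with variances at most $q$. The mean of $k\ge\lambda/\xi^2$ independent copies of $ZZ'$ is within $\xi q/2$ of its expectation.
- **(T3)** A sum of independent Bernoulli variables is at most twice its mean plus $\lambda$.
- **(T4)** (Matrix Bernstein [Tro12].) Let $Z_j$ be independent centered symmetric matrices of order at most $n$, with $\|Z_j\|\le\rho$ and $\|\sum\mathbb EZ_j^2\|\le\sigma^2$. Then $\|\sum Z_j\|\le\sigma\sqrt\lambda+\rho\lambda$.

### A.3. Spectral graph theory

We use Cheeger's inequality in its sweep form [Mih89]. Suppose $d\ge\deg$ is positive, $x\ne0$ and $d^\top x=0$. Then some threshold cut $(S_1,S_2)$ of $x$ has at most
$$\sqrt{2x^\top Lx/\|x\|_d^2}\cdot\min\{d(S_1),d(S_2)\}$$
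edges. The case $d\neq\deg$ follows from the usual one by adding loops.

For a graph with adjacency matrix $A$ and a positive vector $D\ge\deg$, put
$$W=D^{-1}A,\qquad P=D^{-1/2}AD^{-1/2},\qquad h_j=W^jD^{-1}=D^{-1/2}P^jD^{-1/2}.$$
Since $W$ is substochastic and $\|P\|\le1$, the following hold.

- **(K1)** The matrix $h_j$ is symmetric and non-negative, $h_{j+j'}=h_jDh_{j'}$, and $\sum_vh_j(u,v)D_v\le1$.
- **(K2)** The entry $h_{2j}(u,u)$ is non-increasing in $j$, and $h_{j+j'}(u,v)^2\le h_{2j}(u,u)h_{2j'}(v,v)$.
- **(K3)** Deleting vertices while keeping $D$ increases no entry of $h_j$.

**Lemma 9.** *From any $\tilde d\in\mathbb R_{\ge0}^n$ one can build, in $O(n)$ time, a non-negative graph $\mathsf{Int}(\tilde d)$ with at most $2n$ edges and the following property. Suppose a non-negative graph $G_0$ has an orientation with all out-weights at most $a$, and its weighted degrees are within $a$ of $\tilde d$. Then for every $0<\gamma'\le1$,*
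$$\pm(L_{G_0}-L_{\mathsf{Int}(\tilde d)})\preceq4\gamma'L_{G_0}+O(a/\gamma')\,\mathrm{Id}.$$

*Proof.* Sum the inequality $2|x_ux_v|\le x_u^2/\gamma'+\gamma'x_v^2$ over the weighted arcs $u\to v$. For any multigraph with out-weights at most $a$, this gives
$$\big|x^\top Lx-\|x\|_{\deg}^2\big|\le\gamma'\|x\|_{\deg}^2+(a/\gamma')\|x\|_2^2.\tag{2}$$
The case $\gamma'=1/2$ shows that $\|x\|_{\deg}^2\le2x^\top Lx+4a\|x\|_2^2$.

Let $\bar d$ be the average of $\tilde d$, so that $\bar d\le3a$. Partition $[0,n\bar d)$ twice: into consecutive intervals $\mathcal I_u$ of lengths $\tilde d_u$, and into $n$ equal intervals $\mathcal I'_v$. For $u\ne v$, add an arc $v\to u$ of weight $|\mathcal I_u\cap\mathcal I'_v|$. At most $2n$ of these weights are positive.

The resulting graph has out-weights at most $3a$. Its degrees are within $\bar d$ of $\tilde d$, and hence within $4a$ of those of $G_0$. Applying (2) to both graphs bounds the difference of their quadratic forms by $2\gamma'\|x\|^2_{\deg}+O(a/\gamma')\|x\|_2^2$, with degrees taken in $G_0$. The bound on $\|x\|_{\deg}^2$ finishes the proof. ∎

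## Appendix B. Proof of Lemma 4

We analyze the reference version. A *failure* is a violation of a tail bound invoked below, including (T1) for each single noise variable. Since $\Gamma\le n$, there are $n^{O(1)}$ such bounds. For large $c_0$, a failure therefore occurs with probability at most $\delta/16$. Lemmas 10–14 assume that none has occurred. In particular, all noise in $\mathsf{Deg}$ and $\mathsf{Core}$ has magnitude at most $\nu$.

In a call $\mathsf{Extract}(C)$ we have $\deg_C+\tau\le D\le\deg_C+3\tau$. If the call passes its initial test, then $3\tau|C|\le V/4$, so
$$\tfrac38V\le e(C)\le\tfrac12V,\qquad K<\tau\le V\le n^3.\tag{3}$$
Thus $z_0>K\ge z_I$, and $q_i/q_{i+1}=z_i^{1/\ell}\le K^3$. Also $2^T\le\Gamma\le n$ and $I\ge\max\{\ell,22\}$. Hence, whenever $z_i>K$,
$$z_i^{1/\ell}\ge2^{T/\ell^2}\ge6400I.\tag{4}$$
Below, $A,W,P,h_j$ refer to the current graph induced on $U$, with vertex weights $D$.

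### B.1. Accuracy of the sketch

**Lemma 10.** *In iteration $i$, for all $u,v\in U$:*

*(a) $h_{2t_r}(u,u)\le q_r$ for every $r\le i$;*

*(b) $|\hat h_j(u,v)-h_j(u,v)|\le\xi q_i\le q_{i+1}/100$ for $2t_i\le j\le2T$.*

*Proof.* Part (a) holds for $i=0$, because $h_0(u,u)=1/D_u\le1=q_0$. If both parts hold in iteration $i$, every vertex outside $U^{\rm slow}$ has $h_{2t_{i+1}}(u,u)\le q_{i+1}$. By (K3), part (a) then holds in iteration $i+1$. It remains to derive (b) from (a).

By (a) and (K2), $h_{2j}(u,u)\le\bar q_j$ for all $j$. We also have
$$\bar q_{j'}\,\bar q_{j-1-j'}\le K^3\bar q_j\qquad(0\le j'<j).\tag{5}$$
To see this, write $\bar q_j=q_r$. Both factors on the left are at most 1, which settles $r=0$. If $r\ge1$, one of $j'$ and $j-1-j'$ is at least $(t_r-1)/2=t_{r-1}$, and its factor is at most $q_{r-1}\le K^3q_r$.

Let $X_j^*=W^jX_0$ be the noiseless iterates. Different columns are independent and identically distributed. Within one column, the entries are centered jointly Gaussian with
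$$\mathbb E[X_j^*(u)X_{j'}^*(v)]=h_{j+j'}(u,v).$$
By (T1), the entries of $X_j^*$ have magnitude at most $\lambda\sqrt{\bar q_j}$. By (T2), the estimates in (b) formed from $X^*$ have error at most $\xi q_i/2$.

Let $N_j$ be the noise added in step $j$, which has scale $4kQ\lambda\sqrt{\bar q_j}$. As long as clipping has had no effect,
$$X_j-X_j^*=\sum_{j'<j}h_{j-1-j'}N_{j'}.$$
Since $D\ge\tau$, (K1) gives $\sum_vh_b(u,v)^2\le h_{2b}(u,u)/\tau\le\bar q_b/\tau$. By (T1) and (5), each entry of the displayed sum has magnitude at most
$$4TkQ\lambda^2\sqrt{K^3\bar q_j/\tau}\le\frac{\xi}{6\lambda}\sqrt{\bar q_j}.$$
By induction on $j$, clipping never has an effect. For $j,j'\ge t_i$, the noise changes the product of an entry of $X^*_j$ and an entry of $X^*_{j'}$ by at most $\xi q_i/2$. This proves (b). ∎

### B.2. Walks that do not spread

Suppose the call reaches the refinement step. Write $t=t_i$, $z=z_i$, $q=q_i$, $q'=q_{i+1}$ and $g=h_{2t}+h_{2t+1}$. By Lemma 10,
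$$u\in B_s\ \Rightarrow\ g(u,s)\ge0.08q',\qquad u\notin B_s\ \Rightarrow\ g(u,s)\le q'/8.\tag{6}$$
Let $B_u^*=\{s:u\in B_s\}$. By (K1) and (6), both $D(B_s)$ and $D(B_u^*)$ are at most $25/q'$.

**Lemma 11.** *Every $C_s$ satisfies $e(C_s)\le z^{-1/2}e(C)$. Over the choice of seeds, $\mathbb E\sum_se(C_s)\ge z^{-3/\ell}e(C)$.*

*Proof.* By (3) and (4),
$$e(C_s)\le12.5/q'=12.5\,Vz^{-1+1/\ell}\le z^{-1/2}e(C).$$

For $u\in U^{\rm slow}$, the identity $2t_{i+1}=4t+2$ and Lemma 10 give
$$q'/2\le h_{4t+2}(u,u)=\sum_vW(u,v)\sum_sh_{2t}(v,s)\,D_s\,h_{2t+1}(u,s).$$
By (6) and (K1), the terms with $s\notin B_u^*$ sum to at most $q'/8$, and so do the terms with $s\notin B_v^*$. In the other terms, both entries of $h$ are at most $q$ by (K2). Therefore
$$\sum_vW(u,v)\,D(B_u^*\cap B_v^*)\ge\frac{q'}{4q^2}.$$

Each $s\in B_u^*\cup B_v^*$ has $D_s\le25/q'$, so its seed probability equals $q'D_s/100$. These probabilities sum to at most $1/2$. The vertices $u,v$ lie in the same $C_s$ if $B_u^*\cup B_v^*$ contains exactly one seed and that seed is in the intersection. This has probability at least $\frac{q'}{200}D(B_u^*\cap B_v^*)$. Since $A(u,v)=D_uW(u,v)$,
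$$\mathbb E\sum_se(C_s)\ge\frac12D(U^{\rm slow})\frac{q'^2}{800q^2}\ge\frac{e(C)}{6400I}z^{-2/\ell}.$$
Now apply (4). ∎

Each level of recursion thus divides the number of edges by at least $\sqrt K$. A call at depth $4\ell$ has fewer than $n^2K^{-2\ell}=1$ edges, so the depth limit loses nothing.

**Lemma 12.** *Using the current graph, one can list a superset of $B_s$ in time $O(T^2/q')$. The balls of all seeds can be computed exactly in time $V\Gamma^{O(1)}$.*

*Proof.* Let $\zeta=q'/(100T)$, and let $[y]$ denote $y$ with its entries below $\zeta$ set to zero. Compute the sparse vectors $y_0=h_0(\cdot,s)$ and $y_{j+1}=W[y_j]$. Since $W$ is substochastic, induction gives
$$0\le h_j(u,s)-y_j(u)\le j\zeta .$$
If $u\in B_s$, then by (6) one of $h_{2t}(u,s)$ and $h_{2t+1}(u,s)$ is at least $0.04q'$. This exceeds $(2t+1)\zeta$, because $2t+1\le T$. Hence $u$ lies in the support of $y_{2t}$ or of $y_{2t+1}$. These two supports form the list.

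By (K1), $\sum_uD_uy_j(u)\le1$. The support of $[y_j]$ therefore has $D$-weight at most $1/\zeta$, so each step takes $O(1/\zeta)$ time. Testing one candidate against the definition of $B_s$ takes $O(k)$ time. Finally, $q'V\ge1$, so by (T3) there are $O(\lambda q'V)$ seeds. ∎

### B.3. Walks that spread

Suppose the call reaches the low-rank step. Pruning has removed $D$-weight at most $V/8$, so (3) gives $e(U)\ge V/4$.

**Lemma 13.** *We have $\pm(A-\widehat A)\preceq3\eta D$ and $|\widehat A(u,v)|\le2\mu D_uD_v/V$.*

*Proof.* Here $t=t_i$ lies in $[1,T]$ and $q_i\le K/V$. By Lemma 10,
$$\|\Sigma-P^{2t}\|_F\le\xi K\le\eta^{2T},\qquad\Sigma(u,u)\le2KD_u/V .$$
Let $\Pi$ be the orthogonal projection onto the columns of $D^{1/2}\Psi$. For a unit vector $y$ with $\Pi y=0$, Jensen's inequality gives
$$\|Py\|^{2t}\le y^\top P^{2t}y\le2\eta^{2T}.$$
Hence $\|P-P\Pi\|\le2\eta$.

The matrix $\Sigma$ is positive semidefinite, so $\Pi\preceq\eta^{-2T}\Sigma$ and $\Pi(u,u)\le\mu D_u/V$. Thus $\Psi$ has at most $\mu$ columns, and its rows have norm at most $\sqrt{\mu/V}$. In particular, it is not clipped.

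Write $Y=A\Psi+N$. By (T1), the rows of $N$ have norm at most $2\lambda Q\mu^2/\sqrt V\le\eta\tau/\sqrt V$. Since $D\ge\tau$ and $\tau|U|\le V$, this gives $\|D^{-1/2}N\|_F\le\eta$. The matrix
$$D^{-1/2}(Y\Psi^\top D)D^{-1/2}=P\Pi+D^{-1/2}N(D^{1/2}\Psi)^\top$$
is therefore within $3\eta$ of $P$ in spectral norm.

Row $u$ of $Y$ has norm at most $2D_u\sqrt{\mu/V}$, which gives the entry bound for $Y\Psi^\top D$. Taking the symmetric part preserves both bounds. ∎

**Lemma 14.** *The sets accepted by $\mathsf{Split}(U)$ are disjoint and together contain at least $e(C)/4$ edges. Each satisfies $\pm(L_S-L_{\widehat H_S})\preceq\gamma L_S$.*

*Proof.* We have $\nu\le\eta\tau/2\le\tau/420$. A vertex removed by $\mathsf{Core}$ therefore takes at most $D_u/19$ edges with it. The surviving vertices satisfy
$$D_u/21\le\deg_S(u)\le d_u\le\deg_S(u)+2\nu\le D_u .$$
With Lemma 13, this gives
$$\pm(L_S-\widehat L)\preceq4\eta D\preceq100\eta\operatorname{diag}(d).\tag{7}$$

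*The cuts are sparse.* If $S$ is cut, then $x^\top L_Sx\le2\phi\|x\|_d^2$ by (7). By Cheeger's inequality, some threshold cut has at most $2\sqrt\phi\,d(S_1)$ edges. By (7), every estimated ratio in step 2 is within $100\eta$ of the true one. The chosen cut thus has at most
$$3\sqrt\phi\,d(S_1)\le3\sqrt\phi\min\{D(S_1),D(S_2)\}$$
edges.

*The depth limit is not reached.* For $j=1,2$,
$$2e(S_j)\ge(1/21-3\sqrt\phi)D(S_j)\ge D(S_j)/30.$$
Lemma 13 gives $2e(S_j)\le3\eta D(S_j)+2\mu D(S_j)^2/V$. Hence both sides have $D(S_j)\ge V/(80\mu)$, and the depth stays below $80\mu$.

*Many edges are accepted.* Each vertex is removed at most once, so removals lose at most $V/19$ edges. Each vertex is on the side of smaller $D$-weight at most $\log_2V$ times, so cuts lose at most $3\sqrt\phi\,V\log_2V\le V/20$ edges. The accepted sets contain at least
$$V/4-V/19-V/20\ge V/8\ge e(C)/4$$
edges.

*Accepted sets are well approximated.* Since $J\mathbf 1=0$, we have $\omega\mathbf 1=d$. So $L_\omega=\operatorname{diag}(d)-\omega$ is the Laplacian of the signed graph with weights $\omega_{uv}$, and $\mathbb EL_{\widehat H_S}=L_\omega$. If $d^\top x=0$, then $Jx=x$ and $x^\top L_\omega x=x^\top\widehat Lx$.

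By Lemma 13, $|\widehat A(u,v)|\le882\mu\,d_ud_v/d(S)$ on $S$. Column $u$ of $J$ satisfies $\sum_vd_v|J(v,u)|\le2d_u$. Therefore
$$|\omega_{uv}|\le4000\mu\,d_ud_v/d(S).$$

Conjugate all Laplacians by $\operatorname{diag}(d)^{-1/2}$. An edge drawn by $u$ has weight at most $4000\mu d_u/\tau$ in magnitude, and its other endpoint has $d_v\ge d_u$. Its conjugated Laplacian thus has norm at most $8000\mu/\tau$. Moreover,
$$\sum_{\{u,v\}}|\omega_{uv}|L_{uv}\preceq8000\mu\operatorname{diag}(d),$$
so the second moments of the draws sum to at most $(8000\mu)^2/\tau$ in norm. Applying (T4) to the centered draws gives, by the choice of $\tau$,
$$\pm(L_{\widehat H_S}-L_\omega)\preceq\eta\operatorname{diag}(d).\tag{8}$$

Now let $d^\top x=0$. Acceptance and (7) give $x^\top L_Sx\ge\frac\phi2\|x\|_d^2$. By (7) and (8),
$$|x^\top(L_S-L_{\widehat H_S})x|\le101\eta\|x\|_d^2\le\gamma\,x^\top L_Sx .$$
Both Laplacians annihilate $\mathbf 1$, so the resulting inequality between them holds for all $x$. ∎

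### B.4. Analysis of the utility guarantee

Define the *score* of a call $\mathsf{Extract}(C)$ to be $e(C)$ if a failure occurs during the call or its subcalls. Otherwise the score is the number of edges inside the sets it accepts. We claim that
$$\mathbb E[\text{score}]\ge\tfrac14e(C)^{1-6/\ell}-6\tau|C|.\tag{9}$$

We argue by induction from the deepest calls. A failure gives score $e(C)$, which suffices. Without one, there are three cases.

- If the call returns at its initial test, then $e(C)\le V/2<6\tau|C|$, so the right side of (9) is negative.
- If it reaches the low-rank step, its score is at least $e(C)/4$ by Lemma 14.
- If it refines, its score is at least the sum of the scores of its subcalls. The sets $C_s$ are disjoint, and Lemma 11 gives
$$\mathbb E\sum_se(C_s)^{1-6/\ell}\ge\big(z^{-1/2}e(C)\big)^{-6/\ell}\,\mathbb E\sum_se(C_s)\ge e(C)^{1-6/\ell}.$$

This proves (9).

After the $\mathsf{Core}$ query in a round of Algorithm 1, all degrees in $C$ are at least $96K^{12}\tau$. Thus $6\tau|C|\le K^{-12}e(C)/8$. Since $e(C)\le n^2$, (9) shows that the expected score of the round is at least $K^{-12}e(C)/8$.

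Let $\mathcal E_r$ equal $e(C)$ after round $r$ if no failure has occurred, and zero otherwise. Then $\mathbb E\mathcal E_r\le(1-K^{-12}/8)\,\mathbb E\mathcal E_{r-1}$, and so
$$\Pr[\mathcal E_R>0]\le n^2e^{-\lambda/8}\le\delta/16 .$$

With probability at least $1-\delta/8$, then, there is no failure and the final $C$ contains no edge. The edges of $H$ are partitioned into the accepted subgraphs and the final current graph $H_0$.

Orient each edge of $H_0$ away from the endpoint that Algorithm 1 removed from $C$ first. All out-degrees are at most $a=101K^{12}\tau$, and $\tilde d$ is within $\nu\le a$ of the degrees of $H_0$. Adding Lemma 9 for $H_0$ to Lemma 14 for each accepted set proves the error bound in part 3 of Lemma 4. Every summand of $L_{\widehat H}$ is positive semidefinite.

### B.5. Run time analysis

If no failure occurs, Lemma 12 shows that the two versions compute the same balls at every step. This proves part 1.

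Apart from its subcalls, a call to $\mathsf{Extract}$ or $\mathsf{Split}$ on a set $S$ takes $(|S|+e(S))\Gamma^{O(1)}$ time:

- The queries are sparse matrix products and linear-time peeling.
- The balls are computed by Lemma 12.
- Each eigenproblem concerns a factored matrix of rank $\Gamma^{O(1)}$, or the identity minus such a matrix.
- The values of all threshold cuts follow from prefix sums of the factors, and each entry of $\omega$ is computed from the factors.

Sets at the same recursion depth are disjoint. The depths and the number of rounds are $\Gamma^{O(1)}$. The first $\mathsf{Core}$ query and step 2 of Algorithm 1 take $O(n+m_H)$ time, and after that first query $|C|\le m_H$. This proves part 2.

### B.6. Analysis of the privacy guarantee

This argument does not assume the absence of failures. Let the *transcript* consist of the answers to all queries and the coins used outside the queries. In the reference version, the transcript so far determines the deleted pairs and the next query. The full transcript determines the output.

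Let $H,H'$ differ on the pair $uv$, and fix a transcript. A query whose set does not contain both $u$ and $v$ has the same conditional law under both inputs. Any other query has likelihood ratio at most $e^{1/Q}$ by Lemma 8.

Sets at the same depth are disjoint. By the depth limits, the number of queries containing both vertices is at most
$$R\big(1+4\ell(2+(I+1)T)+2\lceil80\mu\rceil\big)+1\le Q .$$
The likelihood ratio of the transcript is therefore at most $e$. This completes the proof of Lemma 4. ∎

## Appendix C. Missing proofs in Section 3.2

**Lemma 15.** *Let $b_e\ge0$, and let $Z_e$ be independent centered variables with $|Z_e|\le M$ and $\mathbb EZ_e^2\le Mb_e$. Except with probability $2ne^{-\Omega(\lambda)}$,*
$$\pm\sum_eZ_eL_e\preceq\gamma\sum_eb_eL_e+(8M\lambda/\gamma)\,\mathrm{Id}.$$

*Proof.* Put $s=8M\lambda/\gamma^2$ and $N=\sum_eb_eL_e+s\,\mathrm{Id}$. The matrices $Y_e=N^{-1/2}L_eN^{-1/2}$ are positive semidefinite, have norm at most $2/s$, and satisfy $\sum_e b_eY_e\preceq\mathrm{Id}$. Apply (T4) with $\rho=\sigma^2=2M/s$. It gives $\|\sum_e Z_eY_e\|\le\gamma/2+\gamma^2/4\le\gamma$. ∎

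### C.1. Proof of Theorem 5

If step 4 is reached then $\Gamma\le n$, so Lemma 4 applies.

**Privacy.** Consider a reference algorithm that applies step 1 to all $\binom n2$ pairs and uses the reference version of Algorithm 1. Its steps 1 and 2 are each $(\varepsilon/3,0)$-DP.

Fix $F$ and the sampling decisions on all pairs except the one on which the inputs differ. If that pair is in $F$, step 4 does not depend on it. Otherwise $\mathsf{Release}(H)$ has law $p\pi_1+(1-p)\pi_0$. Here $\pi_0$ and $\pi_1$ are within a factor $e$ of each other by Lemma 4, and $p$ changes by at most $1/M$ between the inputs. The likelihood ratio is thus at most $1+(e-1)/M\le e^{\varepsilon/3}$. The reference algorithm is therefore $(\varepsilon,0)$-DP.

Run Algorithm 4 with the same randomness. The outputs agree unless a pair of weight zero passes the filter or part 1 of Lemma 4 fails. On every input this has probability at most $\delta/4$. Transferring the privacy inequality across this coupling, as in [LUZ24b], shows that Algorithm 4 is $(\varepsilon,(1+e^\varepsilon)\delta/4)$-DP. Since $1+e^\varepsilon<4$, it is $(\varepsilon,\delta)$-DP.

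**Run time.** By (T3), $m_H\le2m\Gamma^{-c_1}+\lambda$. Step 4 runs only when $\lambda\Gamma^{c_1}\le n$, so by Lemma 4 it takes $O(m+n)$ time. The other steps are also linear, including merging the output edges by radix sort. The time bound also bounds the space and the number of output edges.

**Utility.** By (T1), all noise in steps 1 and 2 has magnitude at most $w_0/3$. Edges in $F$ then have $w_e>w_0/3$, so the maximum in step 2 has no effect. Edges outside $F$ have $w_e\le w_0$. Conditioned on these bounds, the noise variables of step 2 remain independent and centered.

Let $b_e=\min\{w_e,w_0\}$. Let $Z_e$ be the noise of step 2 for $e\in F$, and let $Z_e=M\mathbf 1[e\in H]-w_e$ otherwise. Apply Lemma 15 to all edges, and again to the edges outside $F$. This gives
$$\pm(L_G-L_{\widehat G_F}-ML_H)\preceq\gamma L_{G\wedge w_0}+\tfrac{8M\lambda}\gamma\mathrm{Id},\qquad ML_H\preceq\tfrac32L_{G\wedge w_0}+\tfrac{8M\lambda}\gamma\mathrm{Id}.$$
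Add $M$ times the error bound of Lemma 4. The total error is at most $7\gamma L_{G\wedge w_0}+\varepsilon^{-1}\Gamma^{O(1)}\mathrm{Id}$. Both $L_{\widehat G_F}$ and $L_{\widehat H}$ are positive semidefinite.

If the algorithm stops in step 3, the omitted edges have Laplacian norm at most $2nw_0\le2\lambda\Gamma^{c_1}w_0$. Lemma 15, applied to $F$ alone, then gives the same bound. For large $c_0$, the total failure probability is at most $\delta$. ∎

### C.2. Proof of Corollary 6

(a) Run the algorithm with $\gamma/7$, and use $L_{G\wedge w_0}\preceq L_G$. If $\gamma\ge n^{-o(1)}$, let $\ell\to\infty$ slowly enough that $T\log(7\log n/\gamma)=o(\log n)$.

For the explicit rate, take $\ell=\max\{7,\lfloor\log\log n/(4\log\log\log n)\rfloor\}$ for large $n$. Then $T=O(\log^{1/4}n)$, so $(7\log n/\gamma)^T\le\exp(O(\log^{3/4}n))$. The factor $n^{1/\ell}$ dominates.

(b) Take $\ell=\lceil4c_2/\alpha\rceil$, $\kappa=\alpha/(4c_2T)$ and $\gamma=n^{-\kappa}/3$. Then $\Gamma^{c_2}=\widetilde O(n^{\alpha/2})$. Now use $\|L_{G\wedge w_0}\|_2\le2w_0d_{\max}$, $\Phi_{G\wedge w_0}(S)\le w_0m$, and (1). ∎

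### C.3. Proof of Theorem 7

(a) Take $\gamma=1/14$ and $\ell$ as in Corollary 6(a). For each accepted set, repeat the sampling in Algorithm 3 with $\omega=dd^\top/d(S)$. This gives a non-negative graph $H_S^+$. Let $G^+$ be $\widehat G$ with each $\widehat H_S$ replaced by $H_S^+$. The construction uses only the transcript, so the privacy proof is unchanged.

The proof of (8) gives $x^\top L_{H_S^+}x=(1\pm\eta)\|x\|_d^2$ when $d^\top x=0$. For such $x$ we also have $\frac\phi2\|x\|_d^2\le x^\top L_Sx\le2\|x\|_d^2$. With Lemma 14, and since the other parts of $\widehat G$ are non-negative,
$$\tfrac\phi8L_{G^+}\preceq L_{\widehat G}\preceq8L_{G^+}.$$
Theorem 5 finishes the proof.

(b) Run steps 1 and 2 of Algorithm 4. Let $G_0$ be $G\wedge w_0$ with $F$ deleted. Add $\mathrm{Lap}(6/\varepsilon)$ noise to its weighted degrees, and let $\tilde d$ be the positive part. Output $\widehat G_F+\mathsf{Int}(\tilde d)$. The degree release is $(\varepsilon/3,0)$-DP, so privacy follows as before.

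Apply Lemma 9 with $a=a_Gw_0$ and $\gamma'=\sqrt{a_G/d_{\max}}$. It bounds the error on $G_0$ by $O(w_0\sqrt{a_Gd_{\max}})$. By (T4), the noise on $F$ contributes $O(w_0(\sqrt{\lambda d_{\max}}+\lambda))$. ∎

## Appendix D. Optimality of our algorithm

Eliáš et al. [EKK+26] prove the following. Let $\gamma\le1/4$ and $\delta\le\varepsilon/100$. Suppose an $(\varepsilon,\delta)$-DP algorithm outputs a non-negative graph that, with probability at least $39/40$, approximates every cut of its input within $\gamma\Phi_G(S)+B$. Then $B=\Omega((n/\varepsilon)\min\{\sqrt n,1/\gamma\})$.

Signed outputs do not evade this bound. Suppose $|\Phi_G(S)-\Phi_{\widehat G}(S)|\le\gamma\Phi_G(S)+B$ for all $S$. As post-processing, choose any non-negative $G'$ that satisfies these inequalities in place of $G$. One exists, namely $G$. Then
$$|\Phi_G(S)-\Phi_{G'}(S)|\le\gamma\big(\Phi_G(S)+\Phi_{G'}(S)\big)+2B,$$
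which implies $|\Phi_G(S)-\Phi_{G'}(S)|\le4\gamma\Phi_G(S)+4B$. Hence $B=\Omega(n/\varepsilon)$ for $\gamma\le1/16$. Both additive terms in Theorem 2 are therefore optimal up to $n^{o(1)}$.

The same argument applies to quadratic forms. There, finding $G'$ is the semidefinite feasibility problem $\pm(L_{G'}-L_{\widehat G})\preceq\gamma L_{G'}+\Lambda\,\mathrm{Id}$ over non-negative weights, where $\Lambda$ is the additive term. Solving it approximately removes the negative weights from Theorem 2 in polynomial time, at a constant-factor loss in both error terms and without access to the input.
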